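# A short proof of the nonlinear minimax exponent for Darcy inference at an anisotropic minimum

Claude

*Autonomous unpublished manuscript*

## Abstract

A conductivity in dimension $d\ge2$ ranges over a sufficiently small $H^s$ ball about a smooth reference whose Darcy potential has a single critical point, a nondegenerate minimum. The potential is observed in white noise, and the target is an average of the conductivity against a smooth compactly supported weight. Schubr proved that, for large $s$, if the compatibility condition of Liu, Chang and Hu fails at the reference, the minimax exponent on the ball is $\min\{(2s+T)/(4s+8),1/2\}$, where $T$ is the infimum of the effective dimension over the ball. This settled their Conjecture 6.1. We give a shorter proof of the whole theorem, including the risk bound at $T=4$, and lower the explicit smoothness requirement from $s>2d+4$ to $s\ge d+2$. The upper bound follows from a transport integral stopped at a finite time, an energy identity and the Riesz representation theorem. No singular transport solution, Fourier-shell bound or commutator estimate is needed. As in Schubr's proof, the lower bound is deduced from a theorem of Liu, Chang and Hu.

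**Keywords.** Darcy inverse problem, minimax rates, linear functionals, gradient flow, modulus of continuity.

**MSC 2020.** Primary 62G05, 62G20. Secondary 62C20, 35R30.

## 1 Introduction

### 1.1 The question

What does the geometry of a potential near its minimum cost when one estimates an average of the underlying conductivity? Fix a bounded connected smooth domain $\Omega\subset\mathbb R^d$, $d\ge2$, strictly positive functions $g,f_0\in C^\infty(\overline\Omega)$, and a nonzero weight $\psi\in C_c^\infty(\Omega)$. For any function $h$ put $L_h=\operatorname{div}(h\nabla\,\cdot)$. A positive conductivity $f$ determines the potential $u_f$ through
$$L_fu_f=g\ \text{ in }\Omega,\qquad u_f=0\ \text{ on }\partial\Omega .$$
We observe $Y=u_f+N^{-1/2}\mathbb W$, with $\mathbb W$ white noise on $L^2(\Omega)$, and estimate $\Phi(f)=\int_\Omega f\psi$ over
$$\mathcal F_\eta=\{f:\ \|f-f_0\|_{H^s(\Omega)}\le\eta,\ \inf\nolimits_\Omega f>0\}.$$
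The minimax risk and its exponent are
$$\mathcal R_N(\mathcal F_\eta)=\inf_{\widehat\Phi}\sup_{f\in\mathcal F_\eta}\mathbb E_f|\widehat\Phi-\Phi(f)|,\qquad e(\mathcal F_\eta)=\liminf_{N\to\infty}\frac{\log(1/\mathcal R_N(\mathcal F_\eta))}{\log N}.$$

Throughout we make the standing assumption of Liu, Chang and Hu [7, Assumption 2.1], whom we cite as LCH: *the potential $u_0=u_{f_0}$ has exactly one critical point $x_0\in\Omega$, and it is a nondegenerate minimum.* For the values of $s$ used below and small $\eta$, every $u_f$ inherits this property (Lemma 2). Denote its minimum by $x_f$ and its Hessian there by $H_f$. The effective dimension and its infimum over the ball are
$$T_f=\frac{\operatorname{tr}H_f}{\lambda_{\max}(H_f)},\qquad T_-(\eta)=\inf_{f\in\mathcal F_\eta}T_f .$$

Each nonstationary trajectory of $\dot x=\nabla u_f(x)$ issues from $x_f$ at time $-\infty$ and leaves $\Omega$ at a point of $\partial\Omega$. *Condition* (C) holds at $f$ if $\psi(x_f)=0$ and the time integral of $\psi$ is the same along all these trajectories [7, Definition 2.2]. It goes back to the study of efficient information by Nickl and Paternain [8]. Put
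$$a_N(s,T)=\begin{cases}N^{-(2s+T)/(4s+8)},&T<4,\\ \sqrt{\log N/N},&T=4,\\ N^{-1/2},&T>4.\end{cases}$$
LCH showed that $a_N(s,T_{f_0})$ is the rate of the linearized experiment when (C) fails. They also proved the following nonlinear lower bounds.

**Theorem A** (LCH [7, Theorem 3.3(b),(c)])**.** *Let $p\in C^\infty(\overline\Omega)$ be strictly positive, and suppose that $u_p$ has exactly one critical point, a nondegenerate minimum. Let $s>d/2$. On each sufficiently small $H^s$ ball centered at $p$, the minimax risk is $\gtrsim N^{-1/2}$. If (C) fails at $p$ and $T_p\le4$, it is $\gtrsim a_N(s,T_p)$.*

They left open the matching upper bound at anisotropic references with $T_{f_0}\le4$. Their Conjecture 6.1 predicts, for large $s$, the limit of $e(\mathcal F_\eta)$ as $\eta\downarrow0$ when (C) fails and $T_{f_0}\le 4$. Schubr [9, Theorem 1] proved the conjecture and determined the exponent on each small fixed ball. His is the only earlier proof we know.

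### 1.2 Main result

We prove Schubr's theorem in the following form. The explicit sufficient condition in [9] is $s>2d+4$.

**Theorem 1.** *Under the standing assumption, let $s\ge d+2$ be real and let $\eta>0$ be sufficiently small and fixed. Then*
$$\mathcal R_N(\mathcal F_\eta)\lesssim a_N(s,T_-(\eta)).\tag{1}$$
*If (C) fails at $f_0$, then*
$$e(\mathcal F_\eta)=\min\Big\{\frac{2s+T_-(\eta)}{4s+8},\frac12\Big\},\qquad \lim_{\eta\downarrow0}e(\mathcal F_\eta)=\min\Big\{\frac{2s+T_{f_0}}{4s+8},\frac12\Big\}.\tag{2}$$
*For $T_{f_0}\le4$ the last identity is Conjecture 6.1 of LCH.*

The bound (1), which is the part LCH left open, is proved here from textbook facts on Sobolev spaces, elliptic equations and ordinary differential equations. We use no lemma of [7] or [9]. Theorem A enters only in Section 4.3, where it plays the same role as in [9]. The other results of [9] are not considered.

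### 1.3 Mechanism and organization

To correct a pilot estimate $p$ one needs an approximate solution $w$ of $\nabla u_p\cdot\nabla w=\psi$ with controlled $H^2$ norm. The exact solution is in general singular at $x_p$. Schubr isolates its singular part, estimates more than $d/2$ of its derivatives in exit-time coordinates, and derives a Fourier-shell bound and a $W^{1,1}$ bound. He then applies a frequency cutoff and controls its commutator with the transport field by splitting that field into two frequency ranges.

We obtain $w$ from an inequality instead. Let $\varphi_t$ be the flow of $\nabla u_p$. For each $\tau\ge0$,
$$\psi=\nabla u_p\cdot\nabla\Big(-\int_0^\tau\psi\circ\varphi_t\,dt\Big)+\psi\circ\varphi_\tau .$$
The integral is a $C^2$ function, and the last term lives on a set of exponentially small volume. That term is small in $L^2$, but we do not show that it is any smaller in a negative Sobolev norm. The missing smallness comes from the perturbation against which it is tested: by an energy identity, a smooth perturbation with a small effect on the data is small in $L^2$. Together these facts bound the modulus of continuity of $\Phi$ in the linearization at $p$, and the Riesz theorem converts that bound into the required $w$. Only two derivatives of the flow are used.

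Several ingredients are borrowed.

- The one-step estimator with a prediction pilot, its bias identity, and the scaling that leads to $\int r^{3-T}dr$ are from LCH [7, §§1.1 and 4.3].
- Flow bounds like those of Lemma 3 appear in [9, §2], and Section 4.3 follows the recentering argument of [9, §4]. The length estimate (5) is the classical argument of Łojasiewicz.
- The energy identity is due to Bonito, Cohen, DeVore, Petrova and Welper [1, proof of Theorem 2.2]. We claim no novelty for the stability estimate it yields. For $L^2$ recovery of $f$ itself, see the work of Reiß and Wang discussed in [7, §1].
- Passing from a modulus of continuity to a linear estimator is the method of Ibragimov and Khas'minskii [5] and Donoho [2]. Hirshberg and Wager [4] use such estimators to correct a plug-in estimate.

The contribution of this note is the combination in Section 3, which replaces the regularization of the singular solution. Section 2 collects the uniform flow bounds, and Section 4 proves Theorem 1.

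## 2 Uniform control of the gradient flow

Fix $s\ge d+2$. Positive constants $c,C$ may depend on $\Omega,g,f_0,\psi,s,\eta$, but not on $N$ or on the members of $\mathcal F_\eta$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of $L^2(\Omega)$.

We use the following standard facts [3, 6]. The space $H^s$ is an algebra. Since $s>d/2+2$, one has $H^s\subset C^2(\overline\Omega)$ and $H^{s+1}\subset C^3(\overline\Omega)$. The map $L_{f_0}:H^{s+1}\cap H_0^1\to H^{s-1}$ is an isomorphism. Finally,
$$\|h\|_{H^\sigma}\le C\|h\|_2^{1-\sigma/s}\|h\|_{H^s}^{\sigma/s}\qquad(0\le\sigma\le s).\tag{3}$$

**Lemma 2.** *For small $\eta$ and all $p\in\mathcal F_\eta$, one has $p\ge c$ and $\|u_p\|_{H^{s+1}}\le C$. The only critical point of $u_p$ in $\overline\Omega$ is an interior global minimum $x_p$, with $H_p\ge cI$. The maps $p\mapsto u_p\in C^3(\overline\Omega)$, $p\mapsto x_p$ and $p\mapsto T_p$ are continuous in the $H^s$ norm. Moreover,*
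$$\partial_\nu u_p\ge c\ \text{ on }\partial\Omega,\qquad |\nabla u_p(x)|\ge c|x-x_p|\quad\text{and}\quad p|\nabla u_p|^2-gu_p\ge c\ \text{ on }\overline\Omega,\tag{4}$$
*where $\nu$ is the outward normal.*

*Proof.* For small $\eta$, every $p$ with $\|p-f_0\|_{H^s}\le\eta$ satisfies $p\ge c$, by Sobolev embedding. The algebra property gives $\|L_hv\|_{H^{s-1}}\le C\|h\|_{H^s}\|v\|_{H^{s+1}}$. A Neumann series therefore inverts $L_p=L_{f_0}+L_{p-f_0}$ with a uniform bound, and $\|u_p\|_{H^{s+1}}\le C$. From $L_f(u_f-u_p)=-L_{f-p}u_p$ we get
$$\|u_f-u_p\|_{C^3}\le C\|u_f-u_p\|_{H^{s+1}}\le C\|f-p\|_{H^s}.$$

The maximum principle and the Hopf lemma give $u_0<0$ in $\Omega$ and $\partial_\nu u_0>0$ on $\partial\Omega$. So the first and third inequalities of (4) hold at $f_0$. Choose a closed ball $B\subset\Omega$ about $x_0$ on which $D^2u_0\ge cI$. Then $|\nabla u_0|\ge c$ on $\overline\Omega\setminus B$. For small $\eta$ these four inequalities hold for every $p$, with half the constant.

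Since $\partial_\nu u_p>0$, the minimum of $u_p$ over $\overline\Omega$ is attained at an interior point $x_p$, which must lie in $B$. Strong convexity gives the second inequality of (4) on $B$, and $|\nabla u_p|\ge c$ gives it elsewhere. In particular $x_p$ is the only critical point. Finally $c|x_f-x_p|\le|\nabla u_p(x_f)|\le\|u_p-u_f\|_{C^1}$, so $x_p$, $H_p$ and $T_p$ are continuous in $p$. □

Fix $p\in\mathcal F_\eta$, and abbreviate $\lambda=\lambda_{\max}(H_p)$ and $Q=\operatorname{tr}H_p$, so that $T_p=Q/\lambda$. Using one bounded linear extension operator, extend $u_p$ to a function in $H^{s+1}(\mathbb R^d)$ supported in a fixed compact set. The field $b=\nabla u_p$ is then uniformly bounded in $C^2(\mathbb R^d)$ and has a global $C^2$ flow $\varphi_t$. By (4), $b$ points strictly outward on $\partial\Omega$, so the backward flow preserves $\Omega$ and $\overline\Omega$. The sets
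$$\Omega_t=\varphi_{-t}(\Omega),\qquad t\ge0,$$
therefore decrease in $t$. If $x\in\Omega_t$, then $\varphi_rx\in\Omega$ for $0\le r\le t$.

**Lemma 3.** *For $t\ge0$,*
$$\int_t^\infty|\varphi_{-r}y-x_p|\,dr\le Ce^{-ct}\qquad(y\in\overline\Omega),\tag{5}$$
$$|\Omega_t|\le Ce^{-Qt},\qquad \|D^j\varphi_t(x)\|\le Ce^{j\lambda t}\quad(x\in\Omega_t,\ j=1,2).\tag{6}$$

*Proof.* Let $y\ne x_p$, and put $\rho(r)=|\varphi_{-r}y-x_p|$ and $m(r)=\big(u_p(\varphi_{-r}y)-u_p(x_p)\big)^{1/2}$. Taylor's formula gives $0<m\le C\rho$. Hence, by (4),
$$-m'=\frac{|b(\varphi_{-r}y)|^2}{2m}\ge c\rho\ge c'm .$$
It follows that $m(t)\le Ce^{-c't}$ and $c\int_t^\infty\rho\le m(t)$, which proves (5).

We have $\|Db(z)-H_p\|\le C|z-x_p|$. By (5) with $t=0$, the time integral of $\|Db-H_p\|$ along any trajectory segment in $\overline\Omega$ is therefore at most $C$. Liouville's formula now gives
$$\det D\varphi_{-t}(y)=\exp\Big(-\int_0^t\operatorname{tr}Db(\varphi_{-r}y)\,dr\Big)\le Ce^{-Qt}\qquad(y\in\Omega),$$
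and the volume bound follows.

Let $x\in\Omega_t$. Since $\|H_p\|=\lambda$, Gronwall's inequality bounds the propagator of $\dot\xi=Db(\varphi_rx)\xi$ from time $r$ to time $t$ by $Ce^{\lambda(t-r)}$, for $0\le r\le t$. The case $r=0$ is the bound on $D\varphi_t$. The second derivative $D^2\varphi_r$ solves the same equation with zero initial value and with forcing $D^2b[D\varphi_r,D\varphi_r]=O(e^{2\lambda r})$. Thus
$$\|D^2\varphi_t(x)\|\le C\int_0^te^{\lambda(t-r)}e^{2\lambda r}\,dr\le Ce^{2\lambda t}.\qquad\square$$

## 3 A representer from a modulus inequality

Give $V=H^2(\Omega)\cap H_0^1(\Omega)$ the $H^2$ inner product. For $p\in\mathcal F_\eta$ and $h\in L^2(\Omega)$ define
$$|h|_p=\sup\big\{|\langle h,\nabla u_p\cdot\nabla w\rangle|:\ w\in V,\ \|w\|_{H^2}\le1\big\}.$$
This seminorm measures the effect of the perturbation $h$ on the data; see (9) below.

**Lemma 4** (Stopping the transport integral)**.** *For $h\in L^2(\Omega)$ and $R\ge1$,*
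$$|\langle h,\psi\rangle|\le C\Big(\int_1^Rr^{3-T_p}\,dr\Big)^{1/2}|h|_p+CR^{-T_p/2}\|h\|_2 .$$

*Proof.* Extend $\psi$ by zero and put $\psi_t=\psi\circ\varphi_t$. Its support lies in $\Omega_t$, so (6) and the chain rule give
$$|D^j\psi_t|\le Ce^{j\lambda t}\mathbf 1_{\Omega_t}\qquad(j=0,1,2).$$
Define $\tau$ by $e^{\lambda\tau}=R$, and let $w=-\int_0^\tau\psi_t\,dt$. This function is $C^2$ on $\mathbb R^d$ and vanishes off $\Omega$, so $w\in V$. Since $b\cdot\nabla\psi_t=\partial_t\psi_t$, we have $\psi=b\cdot\nabla w+\psi_\tau$. Therefore
$$|\langle h,\psi\rangle|\le\|w\|_{H^2}|h|_p+\|\psi_\tau\|_2\|h\|_2 .$$
By (6), $\|\psi_\tau\|_2\le Ce^{-Q\tau/2}=CR^{-T_p/2}$. Because the sets $\Omega_t$ are nested,
$$\begin{aligned}\|w\|_{H^2}^2&\le C\int_\Omega\Big(\int_0^\tau e^{2\lambda t}\mathbf 1_{\Omega_t}\,dt\Big)^2dx=2C\int_0^\tau\!\!\int_0^te^{2\lambda(t+t')}|\Omega_t|\,dt'\,dt\\&\le C\int_0^\tau e^{(4\lambda-Q)t}\,dt=\frac C\lambda\int_1^Rr^{3-T_p}\,dr .\qquad\square\end{aligned}$$

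**Lemma 5** (Energy estimate)**.** *For $h\in H^s(\Omega)$,*
$$\|h\|_2\le C\,|h|_p^{s/(s+2)}\,\|h\|_{H^s}^{2/(s+2)} .$$

*Proof.* Write $u=u_p$ and $k=h/p$. Following [1], we test with $ku$. It belongs to $V$, and $\|ku\|_{H^2}\le C\|h\|_{H^2}$ because $u/p$ is bounded in $C^2$. Integrate by parts, using $u|_{\partial\Omega}=0$ and $\operatorname{div}(up\nabla u)=p|\nabla u|^2+gu$:
$$\langle h,\nabla u\cdot\nabla(ku)\rangle=\int_\Omega k^2p|\nabla u|^2+\frac12\int_\Omega up\,\nabla u\cdot\nabla(k^2)=\frac12\int_\Omega k^2\big(p|\nabla u|^2-gu\big).$$
By (4) the right side is at least $c\|h\|_2^2$. With (3) this gives
$$\|h\|_2^2\le C|h|_p\|h\|_{H^2}\le C|h|_p\|h\|_2^{1-2/s}\|h\|_{H^s}^{2/s},$$
which rearranges to the claim. □

From now on $N\ge2$ and $a_N=a_N(s,T_-(\eta))$.

**Proposition 6.** *For each $p\in\mathcal F_\eta$ there is $w_p\in V$, depending also on $N$, such that*
$$\|w_p\|_{H^2}\le C\sqrt N\,a_N,\qquad |\langle h,\psi-\nabla u_p\cdot\nabla w_p\rangle|\le Ca_N\|h\|_{H^s}\quad(h\in H^s).\tag{7}$$

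*Proof.* Define the bounded linear map $B_p:H^s\to V$ by $(B_ph,w)_{H^2}=\langle h,\nabla u_p\cdot\nabla w\rangle$ for $w\in V$. Then $\|B_ph\|_{H^2}=|h|_p$. The space $H^s$ is a Hilbert space under the equivalent inner product
$$(h,k)_*=(h,k)_{H^s}+N(B_ph,B_pk)_{H^2}.$$
Take $R=N^{1/(2s+4)}$. We have $|h|_p\le N^{-1/2}\|h\|_*$ and $\|h\|_{H^s}\le\|h\|_*$, so Lemma 5 gives $\|h\|_2\le CR^{-s}\|h\|_*$. Insert these bounds into Lemma 4 and use $R^{-s}=N^{-1/2}R^2$:
$$|\langle h,\psi\rangle|\le CN^{-1/2}\Big[\Big(\int_1^Rr^{3-T_p}\,dr\Big)^{1/2}+R^{2-T_p/2}\Big]\|h\|_* .$$
The bracket can only increase when $T_p$ is replaced by $T=T_-(\eta)$. It is then $O(R^{2-T/2})$ if $T<4$, $O(\sqrt{\log N})$ if $T=4$, and $O(1)$ if $T>4$. In all three cases,
$$|\langle h,\psi\rangle|\le Ca_N\|h\|_* .\tag{8}$$

By the Riesz theorem there is $k\in H^s$ with $\|k\|_*\le Ca_N$ and $\langle h,\psi\rangle=(h,k)_*$ for all $h\in H^s$. Put $w_p=NB_pk$. Then $\|w_p\|_{H^2}\le\sqrt N\|k\|_*$, and
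$$\langle h,\psi-\nabla u_p\cdot\nabla w_p\rangle=(h,k)_*-N(B_ph,B_pk)_{H^2}=(h,k)_{H^s}.$$
Both bounds in (7) follow. □

The definition of $w_p$ involves neither the flow nor the effective dimension. They are used only to prove (8).

## 4 The risk bound and the exponent

### 4.1 The pilot

Let $\mathbb W'$ be an auxiliary independent white noise. Then $Y_1=Y+N^{-1/2}\mathbb W'$ and $Y_2=Y-N^{-1/2}\mathbb W'$ are independent observations of $u_f$ at noise level $\sqrt{2/N}$.

Choose a cube whose interior contains the supports of the extensions of Section 2. Let $E\subset L^2(\Omega)$ consist of the restrictions to $\Omega$ of the trigonometric polynomials on that cube of degree at most $n=\lceil N^{1/(2s+d+2)}\rceil$ in each variable. Then $\dim E\le(2n+1)^d$, and the uniform $H^{s+1}$ bound gives $\operatorname{dist}_{L^2}(u_f,E)\le Cn^{-s-1}$. For an orthonormal basis $(e_i)$ of $E$, the projection estimator $\widehat u=\sum_iY_1(e_i)e_i$ satisfies
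$$\mathbb E_f\|\widehat u-u_f\|_2^2\le C\big(n^{-2s-2}+n^d/N\big)\le CN^{-2\beta},\qquad\beta=\frac{s+1}{2s+d+2}<\frac12 .$$

The potentials $u_f$, $f\in\mathcal F_\eta$, form a totally bounded subset of $L^2(\Omega)$. Fix a finite subset of $\mathcal F_\eta$ whose potentials are an $N^{-1/2}$-net of it. Let the pilot $p$ minimize $\|u_p-\widehat u\|_2$ over this finite set, with ties broken in a fixed order. The triangle inequality gives
$$\delta:=\|u_f-u_p\|_2\le2\|\widehat u-u_f\|_2+N^{-1/2},\qquad\text{so}\qquad\mathbb E_f\delta^2\le CN^{-2\beta}.$$

### 4.2 Proof of the upper bound

Define
$$\widehat\Phi=\Phi(p)+Y_2(L_pw_p)-\langle u_p,L_pw_p\rangle .$$
This is measurable because $p$ takes finitely many values. Put $h=f-p$ and $v=u_f-u_p$. Since $L_fv=-L_hu_p$, Green's formula gives
$$\langle v,L_fw\rangle=\langle h,\nabla u_p\cdot\nabla w\rangle\qquad(w\in V).\tag{9}$$
Using $L_p=L_f-L_h$ and (9), we obtain
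$$\widehat\Phi-\Phi(f)=-\langle h,\psi-\nabla u_p\cdot\nabla w_p\rangle-\langle v,L_hw_p\rangle+Z,$$
where, given $Y_1$, the variable $Z$ is centered Gaussian with standard deviation $\sqrt{2/N}\,\|L_pw_p\|_2$.

Now use (7), the bound $\|h\|_{H^s}\le2\eta$, and the elementary inequality $\|L_qw\|_2\le C\|q\|_{C^1}\|w\|_{H^2}$ for $q=p$ and $q=h$. They give
$$\mathbb E_f|\widehat\Phi-\Phi(f)|\le Ca_N\Big(1+\sqrt N\,\mathbb E_f\big[\delta\,\|h\|_{C^1}\big]\Big).\tag{10}$$

It remains to show that the expectation on the right is $O(N^{-1/2})$. By (9), $|h|_p\le C\delta$, so Lemma 5 gives $\|h\|_2\le C\delta^{s/(s+2)}$. Apply (3) with $\sigma=(d+3)/2$, for which $H^\sigma\subset C^1(\overline\Omega)$:
$$\|h\|_{C^1}\le C\delta^\theta,\qquad\theta=\frac{s-\sigma}{s+2}=\frac{2s-d-3}{2(s+2)}\in(0,1).$$
By Jensen's inequality,
$$\mathbb E_f\big[\delta\,\|h\|_{C^1}\big]\le C(\mathbb E_f\delta^2)^{(1+\theta)/2}\le CN^{-(1+\theta)\beta}.$$
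The inequality $(1+\theta)\beta\ge1/2$ is equivalent to $2\theta(s+1)\ge d$. It holds for $s\ge d+2$, since then
$$2\theta(s+1)\ge\frac{(d+1)(s+1)}{s+2}\ge d .$$
So (10) is at most $Ca_N$, uniformly in $f\in\mathcal F_\eta$. Averaging $\widehat\Phi$ over $\mathbb W'$ gives an estimator based on $Y$ alone whose risk is no larger. This proves (1).

### 4.3 The matching exponent

Assume that (C) fails at $f_0$. We first check that it fails at every smooth $p\in\mathcal F_\eta$ once $\eta$ is small. Write $\varphi^p_t$ for the flow of $\nabla u_p$, label the trajectories by their exit points $y\in\partial\Omega$, and put
$$I_p(y)=\int_0^\infty\big[\psi(\varphi^p_{-t}y)-\psi(x_p)\big]\,dt .$$
Condition (C) at $p$ says that $\psi(x_p)=0$ and that $I_p$ is constant. By (5) the integral converges uniformly in $p$. By Lemma 2 and continuous dependence for ordinary differential equations, the integrand is continuous in $p$, uniformly on bounded time intervals. Hence $\psi(x_p)$ and each $I_p(y)$ are continuous in $p$. At $f_0$, either $\psi(x_0)\ne0$ or $I_{f_0}(y)\ne I_{f_0}(y')$ for some pair $y,y'$. Each of these alternatives persists on a small ball.

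By (1), $e(\mathcal F_\eta)$ is at least the value claimed in (2). If $T_-(\eta)\ge4$, the reverse inequality is the bound $N^{-1/2}$ of Theorem A at $f_0$.

Suppose that $T_-(\eta)<4$. The conductivities $p\in C^\infty(\overline\Omega)$ with $\|p-f_0\|_{H^s}<\eta$ are dense in $\mathcal F_\eta$, and $T_p$ is continuous. We may therefore choose such a $p$ with $T_p<4$ arbitrarily close to $T_-(\eta)$. By Lemma 2 and the first paragraph, $p$ satisfies the hypotheses of Theorem A and fails (C). Every sufficiently small ball about $p$ lies in $\mathcal F_\eta$, so
$$e(\mathcal F_\eta)\le\frac{2s+T_p}{4s+8}.$$
Letting $T_p\to T_-(\eta)$ proves the first identity in (2). Continuity of $T_p$ at $f_0$ gives $T_-(\eta)\to T_{f_0}$ as $\eta\downarrow0$, and the second identity follows. This completes the proof of Theorem 1. □

## References

[1] A. Bonito, A. Cohen, R. DeVore, G. Petrova and G. Welper, *Diffusion coefficients estimation for elliptic partial differential equations*, SIAM J. Math. Anal. 49 (2017), 1570–1592. Numbering as in arXiv:1609.05231.

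[2] D. L. Donoho, *Statistical estimation and optimal recovery*, Ann. Statist. 22 (1994), 238–270.

[3] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, Berlin, 1983.

[4] D. A. Hirshberg and S. Wager, *Augmented minimax linear estimation*, Ann. Statist. 49 (2021), 3206–3227.

[5] I. A. Ibragimov and R. Z. Khas'minskii, *On nonparametric estimation of the value of a linear functional in Gaussian white noise*, Theory Probab. Appl. 29 (1985), 18–32.

[6] J.-L. Lions and E. Magenes, *Non-Homogeneous Boundary Value Problems and Applications*, Vol. I, Springer, Berlin, 1972.

[7] Y. Liu, X. Chang and Q. Hu, *Minimax estimation of linear functionals in the Darcy inverse problem*, preprint, arXiv:2611.01290 (2026).

[8] R. Nickl and G. P. Paternain, *On some information-theoretic aspects of non-linear statistical inverse problems*, in Proceedings of the International Congress of Mathematicians 2022, Vol. 7, EMS Press, Berlin, 2023, 5516–5538.

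[9] S. Schubr, *The nonlinear minimax exponent for Darcy inference at anisotropic minima, with power-law and saddle critical points*, edition 3, November 26, 2026.
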